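# Markov Colorings of Polygonal and Related Random Mosaics

Claude

*Autonomous unpublished manuscript*

## Abstract

A random mosaic in a rectangle is to be colored with finitely many colors, adjacent pieces differently, so that the law of the mosaic is unchanged and the colored image is a Markov random field. This is shown to be impossible for the trimmed Poisson curves that underlie the generalized polygonal random fields of Borkar and Mitter. For polygonal mosaics with corners and T-junctions, a coloring rule that is a product of node weights needs at least a constant times $N^{1/3}$ colors to serve mosaics with up to $N$ segments. For convex pieces, in contrast, a single finite set of colors and a list of admissible nodes are constructed such that every mosaic has exactly one admissible coloring. Hence every Markov mosaic of a closed rectangle with convex pieces is the boundary set of a Markov field with a bounded number of values. The bound is very large, and the construction is translation invariant but not isotropic.

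## 1 Introduction

The polygonal random fields of Arak and Surgailis [1], [2] are Markov fields with finitely many values, in which boundaries and colors are generated together. To obtain other boundary statistics, Borkar and Mitter [3, Section 5] separated the two tasks. Their generalized polygonal random field (GPRF) first draws a random mosaic $\gamma$ and then picks one of its $\chi(\gamma)$ colorings uniformly. Theorem 5.1 of [3] asserts that the result is Markov, and the proof argues that $\log\chi$ is an additive potential. Such a two-stage construction would be useful well beyond [3]. Uncolored Markov mosaics, such as the T-tessellation of Arak, Clifford and Surgailis [4], [5], would yield Markov image models with exactly the prescribed boundaries.

We study how far this construction can be taken when adjacent pieces must receive different colors, as in the coloring procedure of [3]. We allow any finite number of colors and replace the uniform choice by other rules.

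- For the mosaics of the GPRF, no coloring rule gives a Markov field (Theorem 3.1). The Markov assertion of [3, Theorem 5.1] therefore fails for the field defined there, and a change of coloring cannot repair it.
- For polygonal mosaics with corners and T-junctions, no rule is a product of node weights, even if every edge separates two different pieces. With $q$ colors the failure occurs within $33q^3+123$ segments (Theorem 3.2).
- For convex pieces the uniform rule still fails (Theorem 3.3). However, one fixed rule with finitely many colors turns every Markov convex mosaic of a closed rectangle into a Markov image (Theorems 4.1 and 5.1). A stationary version exists in the plane, with the Markov property for bounded regions (Theorem 5.2).

The closest earlier work we know is of two kinds. The models of [1], [2] and van Lieshout [6] are Markov, but one cannot prescribe the law of their boundaries. Angel, Benjamini, Gurel-Gurevich, Meyerovitch and Peled [7] and Timár [8] color a given random mosaic invariantly with few colors, but they do not seek a Markov property.

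Several devices below are borrowed. The vanishing trace in Theorem 3.2 comes from Schramm's proof that finitely dependent colorings are not hidden Markov [9, Proposition 3]. Section 4 uses breadth-first layers as in Baker [10], contraction of stars as in Nešetřil and Ossona de Mendez [11], and storage of an edge at one endpoint as in Kannan, Naor and Rudich [12]. The additional task there is to force all this structure uniquely, by conditions that see only the colors and directions at one node.

Section 2 fixes the definitions, and Section 3 proves the negative results. Section 4 constructs the rule for convex mosaics. Section 5 derives the Markov property and extends it to the plane. A measure-theoretic lemma is proved in the Appendix.

## 2 Preliminaries

Let $T$ be a closed rectangle with sides parallel to the axes. Open subsets of $T$ are relatively open. A *mosaic* is a finite plane graph $\gamma\subset T$ containing $\partial T$. Its *pieces* are the components of $T\setminus\gamma$. Every edge has two *sides*, and the edges at a node cut a small disc around it into *sectors*. In a polygonal mosaic the nodes are the points at which $\gamma$ is not locally a straight line.

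A mosaic is *convex* if its pieces are convex polygons. In that case two pieces share at most one edge, and a piece has at most one edge on each side of $T$.

Let $J$ be a finite set of colors. An *image* $\omega$ is a mosaic together with a map from its pieces to $J$. The coloring is *proper* if distinct pieces that share an edge have distinct colors.

For open $U$, let $\gamma_U$ and $\omega_U$ be the restrictions to $U$, and let $\mathcal B_U=\sigma(\omega_U)$. A random image is *Markov* if, whenever $T=S\cup V$ with $S,V$ open,
$$\mathcal B_S \text{ and } \mathcal B_V \text{ are conditionally independent given } \mathcal B_{S\cap V}. \tag{2.1}$$
A Markov mosaic is defined in the same way, with $\gamma_U$ in place of $\omega_U$.

**Remark 2.1** The window in [3] is open. A cover of $T$ induces a cover of its interior with the same $\sigma$-fields, so our negative results hold under either convention.

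**Lemma 2.1** *If (2.1) holds for an open cover $(S',V')$, it holds for all open $S\supset S'$ and $V\supset V'$.*

**Proof.** Conditional independence persists when $\mathcal B_{S'\cap V}\subset\mathcal B_{S'}$ and $\mathcal B_{S\cap V'}\subset\mathcal B_{V'}$ are added to the conditioning. Together these generate $\mathcal B_{S\cap V}$. Finally, $\mathcal B_S=\mathcal B_{S'}\vee\mathcal B_{S\cap V}$, and likewise for $V$. ∎

A *colored node* of a polygonal image consists of the position of a node, the directions of its edges and the colors of its sectors. A sector outside $T$ is recorded as such. A *node rule* is a Borel function $w$ from colored nodes to $[0,\infty)$ that vanishes whenever an edge has the same color on both sides. It is *normalized* on $\gamma$ if
$$Z(\gamma)=\sum_{\text{colorings } c}\ \prod_{\text{nodes } v} w(v,c)=1. \tag{2.2}$$
The products in (2.2) then form a law on proper colorings whose potential is additive in the sense of [1], [3].

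Node rules also cover color-dependent length and area terms. An integral along an edge is a difference of values at its two ends, and Green's formula reduces areas to such integrals. A constant factor can be placed at a corner of $T$.

## 3 Limits of the Coloring Step

We recall the mosaic of the GPRF. Each point of a homogeneous Poisson process in $T$ emits a simple $C^1$ curve at unit speed. The curves are independent translates of samples from a rotation invariant law. Each runs for an independent exponential time or until it reaches $\partial T$.

Let $G_b$ be the union of $\partial T$ and those parts of the curves that border two different components of the complement. *Trimming* replaces each curve by its shortest subarc containing its intersection with $G_b$, and deletes the curve if that intersection is empty. Let $\gamma$ be the result. As noted in [3], an edge of $\gamma$ may have the same piece on both sides.

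**Theorem 3.1** *For any positive intensity, any such law of curves and any finite $J$, no properly colored random image whose mosaic has the law of $\gamma$ is Markov.*

**Proof.** Let $q=|J|$ and $k=q^2+1$. We describe $k$ drawings made of segments.

Four segments, crossing near their ends, form a square frame. Inside it lie $k$ horizontal *bars*. Each end of each bar lies inside its own small triangle, formed by three segments crossing near their ends. For each bar, one further segment *ties* one of its two triangles to the nearer vertical side of the frame, by crossing that side and one side of the triangle. There are no other intersections, and all crossings are transversal. In drawing $j$, bar $j$ is tied on the left and all other bars are tied on the right.

Choose a vertical strip that the bars and the top and bottom of the frame cross completely, and whose closure meets no other segment.

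Shrink the drawings and the strip by a factor $\varepsilon$ about the center of $T$. Call a curve *close* to a segment if its starting point and length are correct to within $\delta\varepsilon$, and its direction stays within $\delta$ of that of the segment. For small $\delta$, replacing the segments by close curves preserves the topology of each drawing and its position relative to the strip. Fix such a $\delta$. For small $\varepsilon$, the curves close to any one segment have positive intensity, because the curves are $C^1$ and their law is rotation invariant.

Let $E$ be the event that the untrimmed curves meeting the strip are exactly $k+2$ curves, close to the required segments. Let $E_j$ be the event that the remaining curves realize the rest of drawing $j$ in the same way. These events have positive probability, and $E_j$ is independent of the curves meeting the strip.

On $E\cap E_j$, trimming removes just the loose ends. The region between the frame and the triangles is one piece, since each bar is tied only once. The strip therefore shows a system $z$ of $k+2$ arcs, with one color $a$ above and below them and one color $b$ in all the gaps between them.

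Let $\nu$ be the law of $z$ restricted to $E$. The law of $(z,a,b)$ restricted to $E\cap E_j$ has the form
$$p_j(z,a,b)\,\nu(dz),\qquad \sum_{a,b}p_j(z,a,b)=P(E_j)>0 .$$
Since $k>q^2$, there are $j\ne j'$ and $(a,b)$ such that $D=\{z:p_j(z,a,b)p_{j'}(z,a,b)>0\}$ has positive $\nu$-measure. Let $H$ be the event that the strip shows some $z\in D$ colored by this pair.

Take $S$ to be the open strip together with everything to its left, and $V$ the open strip together with everything to its right. Let $L\in\mathcal B_S$ be the event that $H$ holds and an arc of $\gamma$ to the left of the strip joins bar $j$ to the top arc. Define $R\in\mathcal B_V$ in the same way on the right.

On $H$, drawing $j$ implies $L$ and drawing $j'$ implies $R$. Thus $P(L\mid\mathcal B_{S\cap V})$ and $P(R\mid\mathcal B_{S\cap V})$ are both positive at $(z,a,b)$ for $\nu$-almost every $z\in D$. These values of $\omega_{S\cap V}$ have positive probability, so (2.1) would give $P(L\cap R)>0$.

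On $L\cap R$, bar $j$ lies on a Jordan curve in $\gamma$. Its two sides then belong to different pieces, both colored $b$. This contradicts properness. ∎

This proof depends on edges that have the same piece on both sides. Excluding them does not remove the difficulty. By a *corner mosaic* we mean a polygonal mosaic whose interior nodes are corners or T-junctions, whose maximal segments lie on distinct lines, and whose interior edges all separate two different pieces. "Almost every" refers to Lebesgue measure on the tuples of supporting lines. The sides of $T$ are not counted as segments.

**Theorem 3.2** *No node rule with $q$ colors is normalized on almost every corner mosaic with at most $33q^3+123$ segments.*

We first describe the mosaics used in the proof. Every cyclic word of left and right quarter turns, with four more lefts than rights, is the turn sequence of a simple rectilinear polygon. This follows by induction, starting from the rectangle. Delete two adjacent opposite turns, realize the shorter word, and insert a small step in the appropriate side.

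Let $n\ge3$, and let $m_i,m_i'\ge1$ be integers for $1\le i\le n$ with
$$\sum_i(m_i-m_i')=1. \tag{3.1}$$
Take a polygon whose word has $n$ blocks, block $i$ consisting of $4m_i$ left turns followed by $4m_i'$ right turns. Place it so that the side preceding each block points east. Thicken it to a narrow band, and cut the band by a vertical rung on each of these $n$ sides. The resulting *ring* has an outer piece, an inner piece and $n$ *beads*. It has $n+8\sum_i(m_i+m_i')$ segments.

The weights may depend on position in any measurable way. The following lemma, proved in the Appendix, removes this dependence.

**Lemma 3.1** *Suppose a node rule is normalized on almost every corner mosaic with at most $N$ segments. Then there are weights for interior nodes with horizontal and vertical edges, independent of position and vanishing on improper nodes, such that (2.2) holds for every ring with at most $N$ segments. The weights at the corners of $T$ are unchanged.*

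**Proof of Theorem 3.2.** Suppose that such a rule exists, and use the weights of Lemma 3.1. The *state* of a bead is the triple $s=(a,h,c)$ formed by the outer color, the inner color and its own color. Define the following quantities.

- $u(a)$ is the product of the weights at the four corners of $T$.
- $L(s)$ is the product of the weights at the eight corners of the band along four successive left turns. $R(s)$ is the same product for right turns.
- $M(s,s')$ is the product of the two weights at a rung leading from state $s$ to state $s'$. It is zero unless $s$ and $s'$ have the same $a$ and $h$.

Properness gives $M(s,s)=0$. With $s_0=s_n$, normalization reads
$$\sum_{s_1,\dots,s_n}u(a)\prod_{i=1}^n M(s_{i-1},s_i)\,L(s_i)^{m_i}R(s_i)^{m_i'}=1. \tag{3.2}$$

Start with $m_1=3$ and all other exponents equal to $2$. Consider either of two changes: add $1$ to both $m_i$ and $m_i'$, or add $1$ to $m_i$ and subtract $1$ from $m_j$. Each change and its opposite preserve (3.1), keep the exponents positive and give at most $33n+24$ segments. Hence (3.2) applies to all of them for $3\le n\le q^3+3$.

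Zero terms of (3.2) stay zero under these changes. A positive term is multiplied by some $\rho>0$ under a change, and by $\rho^{-1}$ under its opposite. All three sums equal $1$, and $\rho+\rho^{-1}>2$ unless $\rho=1$. So $\rho=1$ for every positive term. In every such term, therefore, there is a $d>0$ with
$$L(s_i)=d,\qquad R(s_i)=d^{-1}\qquad\text{for all } i .$$

Let $M_{a,d}$ be the restriction of $M$ to the states with outer color $a$, $L=d$ and $R=d^{-1}$. By (3.1), equation (3.2) becomes
$$\sum_{a,d}u(a)\,d\,\operatorname{tr}(M_{a,d}^{\,n})=1,\qquad 3\le n\le q^3+3. \tag{3.3}$$

These matrices have at most $q^3$ eigenvalues in all. The difference of the two sides of (3.3) is thus a linear combination of the $n$th powers of at most $q^3+1$ distinct nonzero numbers. It vanishes for $q^3+1$ consecutive values of $n$, so by Vandermonde's determinant all its coefficients vanish. Hence (3.3) also holds for $n=1$. But every $M_{a,d}$ has zero diagonal, a contradiction. ∎

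Neither obstruction is available when the pieces are convex. A *T-tessellation* is a convex mosaic whose nodes, apart from the corners of $T$, are T-junctions, and whose maximal segments lie on distinct lines. Its reference measure integrates over the supporting lines and counts the tessellations that they support. The model of [4] is Markov and has a strictly positive density with respect to this measure; see [5, Example 2].

**Theorem 3.3** *Let $\gamma$ be a Markov T-tessellation with strictly positive density. For every $q\ge4$, its uniform proper $q$-coloring is not Markov.*

**Proof.** Take a triangle inside $T$. Extend each side beyond one vertex, in cyclic order, until it meets $\partial T$ away from a corner. This gives four mutually adjacent pieces.

Beside an extension one may add a nearby parallel segment, running from the next side of the triangle to $\partial T$. It cuts off a sliver with three neighbors. Choose two such slivers, at different extensions, with small disjoint closed neighborhoods $N_1,N_2$. Put $S=T\setminus N_2$ and $V=T\setminus N_1$.

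Let the three original lines vary in a small open set. They are determined by $z=\gamma_{S\cap V}$. For $a,b\in\{0,1\}$, let $p_{ab}(z)$ be the conditional probability that $\gamma$ consists of the three original segments, together with $a$ segments near the first added one and $b$ near the second. Positivity of the density gives $p_{ab}(z)>0$ for almost all these $z$. The Markov property of $\gamma$ gives $p_{00}p_{11}=p_{01}p_{10}$.

The adjacency graph is a wheel with $n=3+a+b$ spokes. Writing $r=q-2$, its number of proper colorings is
$$\chi_n=qr\big(r^{n-1}+(-1)^n\big).$$
Fix distinct colors for the four pieces meeting $S\cap V$. Given $z$, the probability of case $(a,b)$ together with these colors is $p_{ab}(q-3)^{a+b}/\chi_{3+a+b}$. Thus (2.1) would force $\chi_3\chi_5=\chi_4^2$. This is false, since
$$(r^2-1)(r^4-1)<r^6<(r^3+1)^2 . \qquad ∎$$

## 4 A Coloring Rule for Convex Mosaics

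**Theorem 4.1** *There are a finite set $J$ and a Borel set of colored nodes, called admissible, such that every convex mosaic has exactly one $J$-coloring in which all nodes are admissible. This coloring is proper. Neither $J$ nor admissibility depends on $T$ or on the position of the node.*

In particular, the indicator of admissibility will be a node rule that is normalized on every convex mosaic. We first allow auxiliary symbols on the edges, and then move them into the colors.

A *marked map* is a finite connected plane graph without bridges, with one marked sector in each face, including the outer face. Its *root* $o$ is the node at the outer mark. An edge is *inner* if both its faces are bounded. The map is *simple* if two bounded faces never share more than one edge.

Suppose that a symbol is written on each side of each edge. The *view* at a node is the counterclockwise cyclic list of the symbols there, together with the information which sectors are marked and which are outer. A *scheme* is a finite alphabet with a set of permitted views. A *solution* is an assignment of symbols in which all views are permitted.

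Our symbols are tuples of fields, and we use three devices.

1. *Attaching.* A field is attached to faces by requiring equal values on the two sides bounding each sector. A flag on exactly one side of an edge gives the edge a direction.
2. *Scanning.* A finite automaton can read the boundary walk of a face, keeping the face on its left and starting from a distinguished sector. Write its state on each side and attach its final state to the face. All transitions are checked in sectors, and the run is unique. In this way we can flag the first or last side with a given property, and record whether there is one.
3. *Staging.* Suppose some fields have exactly one solution and, given that solution, further fields have exactly one. Then the combined scheme has exactly one solution.

A *slot* of a face is either empty or holds one of its edges. It is recorded by a flag on the corresponding side, and the list of empty slots is attached to the face.

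**Lemma 4.1** *There is a scheme with exactly one solution on every marked map. The solution gives each bounded face a label $\psi_0$, with twelve possible values, and seven slots, such that:*

*(a) bounded faces that share an edge have different labels;*

*(b) if the map is simple, every inner edge lies in a slot.*

**Proof.** The scheme has four stages.

(i) *Heights.* Attach to each face a value $\eta\in\mathbb Z/3\mathbb Z$, equal to $0$ on the outer face. The *increment* across an edge is the representative in $\{-1,0,1\}$ of the difference of these values. Require the increments around each node to have integer sum zero. Require also, by a scan from the mark, that each bounded face have an edge with outgoing increment $-1$.

Circuits around nodes generate all cycles of the dual graph. The increments are therefore those of an integer function $h$ vanishing on the outer face. Descending steps from a face $A$ can stop only at the outer face, which they reach after exactly $h(A)$ steps. No path is shorter, since the increments have modulus at most $1$. Thus $h$ is the dual distance from the outer face. That distance does satisfy the requirements, so $\eta$ exists and is unique.

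Flag the first descending edge of $A$ as its *gate*, and call the face across it the *parent* of $A$.

(ii) *A directed tree.* The gates form a spanning tree of the dual graph. By planar duality the other edges form a spanning tree $K$ of the map. Direct the edges of $K$, requiring that none enter $o$ and exactly one enter each other node. The unique solution directs them away from $o$.

Call the face to the left of $e\in K$ its *first face*, and the other one its *second face*. The *type* of $e$ is the increment from the first face to the second.

(iii) *Slots.* One slot of $A$ holds its gate. Now scan $A$ starting from its gate. For $d\in\{-1,0,1\}$:

- slot $(d,+)$ holds the first inner edge of $K$ of type $d$ whose first face is $A$;
- slot $(d,-)$ holds the last inner edge of $K$ of type $d$ whose second face is $A$.

A slot is empty if there is no such edge.

To analyze these choices, walk once around a thin neighborhood of $K$, starting at the outer mark and keeping $K$ on the right. The walk passes each $e\in K$ at two times $s(e)<t(e)$, in its first and second face respectively. The intervals $[s(e),t(e)]$ are nested or disjoint.

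The walk crosses each gate twice, once near each end. Hence the time spent in a bounded face $A$ and its descendants is an interval $I(A)$. Two such intervals are disjoint unless one face is an ancestor of the other. While in $A$, the walk follows the boundary of $A$. When it leaves through the gate of a child, it returns at the other end of that gate. It therefore meets the sides of $A$ that belong to $K$ in the order of the scan.

Assume that $d=0$ or that the map is simple. We claim:

(∗) *If an inner edge $e\in K$ of type $d$ has first face $A$ and second face $B$, then slot $(d,+)$ of $A$ or slot $(d,-)$ of $B$ holds an edge between $A$ and $B$.*

Under the assumption, neither face of an inner edge of $K$ of type $d$ is an ancestor of the other. For $d=0$ they are distinct faces of equal height. In a simple map, a bounded parent and its child share only the gate. So for every such edge, the interval of the first face precedes that of the second.

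Let $e'$ and $e''$ be the edges in the two slots. They exist because $e$ is a candidate for both. Suppose that the second face $B'$ of $e'$ differs from $B$, and that the first face of $e''$ differs from $A$.

The times $s(e')\le s(e)$ lie in $I(A)$, and $t(e')$ comes after $I(A)$. Nesting gives $t(e')\ge t(e)$. Since $B'$ and $B$ have equal height, their intervals are disjoint, so $t(e')$ comes after $I(B)$. By symmetry, $s(e'')$ comes before $I(A)$. As $s(e')\in I(A)$ and $t(e'')\in I(B)$, we obtain
$$s(e'')<s(e')<t(e'')<t(e').$$
This contradicts nesting, and (∗) follows. In a simple map the edge provided by (∗) is $e$ itself, which proves (b).

(iv) *Labels.* Attach bits $b_+$ and $b_-$ to each bounded face. Require $b_\pm(A)=0$ if slot $(0,\pm)$ of $A$ is empty. Otherwise require $b_\pm(A)$ to differ from the corresponding bit of the face across that edge.

Passing through a slot $(0,+)$ moves $I(A)$ strictly later, and passing through a slot $(0,-)$ moves it strictly earlier. Neither recursion has a cycle, so the bits exist and are unique.

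Put $\psi_0=(\eta,b_+,b_-)$. Adjacent faces of different heights differ in $\eta$. Adjacent faces of equal height differ in one of the bits, by (∗) with $d=0$. This proves (a). ∎

A convex mosaic becomes a simple marked map if we mark each piece at its lexicographically least vertex, and the outer face at the lower left corner of $T$. By convexity, whether a sector is marked can be decided from the directions of its two edges. For convex mosaics we also include in the view the side of $T$ on which each boundary edge lies. This too can be read from the directions at the node.

**Lemma 4.2** *There is a scheme with exactly one solution on every convex mosaic. The solution gives each piece a label $\psi$, seven slots for inner edges and one slot for each side of $T$, such that:*

*(a) adjacent pieces have different labels;*

*(b) every edge lies in a slot;*

*(c) if a slot of $A$ holds its common edge with a piece $B$, then no other neighbor of $A$ has label $\psi(B)$.*

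**Proof.** Apply Lemma 4.1, and from now on regard a slot that holds an edge of $\partial T$ as empty. Add four slots for the edges of the piece on the four sides of $T$. This gives (b).

Fix one of the seven inner slots $j$ and a value $k$ of $\psi_0$. For every piece with label $k$ and nonempty slot $j$, delete the edge in that slot. We say that such a piece is *absorbed* by the piece across the deleted edge. The absorbing piece does not have label $k$, so it is not itself absorbed.

The deleted edges thus form disjoint stars in the dual graph, and the remaining graph $\gamma_{jk}$ is connected. It has no bridge. Indeed, two absorbed pieces are never adjacent, and an absorbed piece shares only the deleted edge with the piece absorbing it.

Each bounded face of $\gamma_{jk}$ contains exactly one unabsorbed piece, whose mark we keep. Then $\gamma_{jk}$ is a marked map. Its edges and marks at a node are determined by the view in $\gamma$. We may therefore run the scheme of Lemma 4.1 on $\gamma_{jk}$ in new fields, left blank on the deleted edges. Attach to each piece the resulting label $\psi_{jk}$ of the face that contains it.

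Do this for all 84 pairs $(j,k)$, and put $\psi=(\psi_0,(\psi_{jk})_{j,k})$. Then (a) holds.

For (c), let $j$ be the slot in question, let $k=\psi_0(A)$, and let $B'\ne B$ be another neighbor of $A$. Neither $B$ nor $B'$ is absorbed, so they lie in different faces of $\gamma_{jk}$. The face of $B$ contains $A$, so these two faces are adjacent. Hence $\psi_{jk}(B)\ne\psi_{jk}(B')$. ∎

**Proof of Theorem 4.1.** Use the scheme of Lemma 4.2. The *record* of an edge in a slot of $A$ consists of the symbols on its two sides, with the side of $A$ first. For an inner edge it also includes an *address*, namely the label $\psi$ of the piece across the edge. Let $J$ be the finite set of tuples formed by a label and eleven entries, each a record or a blank. The *canonical color* of a piece lists its label and the records of its slots.

Now take any $J$-coloring. For an inner edge with colors $x$ and $y$ on its sides, collect the records in $x$ addressed to the label of $y$, and the records in $y$ addressed to the label of $x$. Call the edge *readable* if there is at least one such record and all of them assign the same symbols to the two sides. Call an edge of $\partial T$ readable if the adjacent color has a record for that side of $T$. In either case the colors determine symbols on the edge, and both ends of the edge read the same symbols.

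Call a colored node *admissible* if the following hold.

1. Its edges are readable, and none has equal colors on its two sides.
2. The symbols read form a permitted view.
3. Each color at the node agrees with these symbols. That is, its label is the one attached to the face, and its blanks are exactly the slots declared empty. Moreover, whenever an edge at the node is flagged for one of its slots, the entry for that slot is the record of that edge.

These conditions involve only the colors and directions at the node.

Consider the canonical coloring and two adjacent pieces $A$ and $B$. By Lemma 4.2(c) and simplicity, every record of $A$ addressed to $\psi(B)$ describes their common edge. The same holds with $A$ and $B$ exchanged. By Lemma 4.2(b), at least one such record exists. Boundary edges are read from their own slots. Thus every edge is readable, and the symbols read are those of the solution. All nodes are admissible, and the coloring is proper by Lemma 4.2(a).

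Conversely, suppose that all nodes of some coloring are admissible. By conditions 1 and 2, the symbols read solve the scheme, so they are its unique solution. Condition 3 then fixes the label and every entry of every color. The coloring is therefore canonical. ∎

## 5 The Markov Property and Extension to the Plane

**Theorem 5.1** *Let $\gamma$ be a Markov random convex mosaic in the closed rectangle $T$. Its admissible coloring $\omega$ is a Markov image with values in the fixed finite set $J$. In the interior of $T$, the discontinuity set of $\omega$ is exactly $\gamma$.*

**Proof.** The last assertion follows from properness. By compactness and Lemma 2.1, we may assume that $S$ and $V$ are finite unions of open rectangles intersected with $T$.

Condition on $z=\gamma_{S\cap V}$. Then $x=\gamma_S$ and $y=\gamma_V$ are independent, with laws $\alpha_z$ and $\beta_z$, say. There are finitely many locally constant colorings $c_0$ of $(S\cap V)\setminus z$. Let $A_S(x,c_0)$ be the finite set of locally constant colorings of $S\setminus x$ that extend $c_0$ and are admissible at all nodes in $S$. Define $A_V(y,c_0)$ in the same way.

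A pair in $A_S(x,c_0)\times A_V(y,c_0)$ joins to a locally constant coloring of $T\setminus\gamma$, hence to a coloring of the pieces. It is admissible because each node lies in $S$ or in $V$. By Theorem 4.1 there is exactly one such pair if $c_0$ is the coloring of $\omega_{S\cap V}$, and there is none otherwise. Therefore, for bounded measurable $f,g\ge0$,
$$E\big[f(\omega_S)g(\omega_V)\mathbf 1\{\omega_{S\cap V}=(z,c_0)\}\,\big|\,z\big]=\int\sum_{c\in A_S(x,c_0)}f(x,c)\,\alpha_z(dx)\int\sum_{c\in A_V(y,c_0)}g(y,c)\,\beta_z(dy). \tag{5.1}$$
This factorization is (2.1). ∎

The next result applies in particular to the whole-plane T-tessellation of [4].

**Theorem 5.2** *Let $\gamma$ be a stationary, locally finite tessellation of the plane by convex polygons, whose restriction to every closed axis-parallel rectangle is Markov. Then $\gamma$ has a jointly stationary random proper $J$-coloring that satisfies (2.1) for every open cover $(S,V)$ of the plane with $S$ bounded.*

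**Proof.** We average over windows, as in [7, Proposition 1.2]. Let $U_n$ be uniform on $[-n,n]^2$ and independent of $\gamma$, and put $T_n=U_n+[-n,n]^2$. Color the pieces that meet the interior of $T_n$ by applying Theorem 4.1 in $T_n$. Give all other pieces a fixed color. Call the resulting law $P_n$.

Enumerate the pieces measurably. For each finite word in $J$, consider the conditional probability given $\gamma$ that the first pieces receive that word. These functions are bounded in $L^\infty$, so they all converge weak-star along some subsequence. The limits are consistent and define a random coloring of $\gamma$, with joint law $P$. Only finitely many pieces meet a bounded set. Hence, along this subsequence, expectations converge for every bounded measurable function of the image in a bounded set.

Any bounded set lies in the interior of $T_n$ with probability tending to $1$, so the limit coloring is proper. The rule commutes with translations, and a fixed translation changes the law of $U_n$ by $o(1)$ in total variation. So $P$ is stationary.

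By Lemma 2.1, whose proof applies in the plane, we may take $S$ to be a finite union of bounded open rectangles, and $V$ the complement of a finite union of closed ones. In any window whose interior contains $\bar S$, formula (5.1) shows that the conditional expectation of $f(\omega_S)$, given the image in the part of $V$ inside the window, is
$$Qf(z,c_0)=\frac{\int\sum_{c\in A_S(x,c_0)}f(x,c)\,\alpha_z(dx)}{\int|A_S(x,c_0)|\,\alpha_z(dx)} .$$
Set $Qf=0$ where the denominator is zero or infinite. This bounded function does not depend on the window.

Let $g$ be bounded and depend only on a bounded part of $V$. Then the $P_n$-expectation of $(f-Qf)g$ tends to zero, so its $P$-expectation is zero. A monotone class argument gives $E_P[f\mid\mathcal B_V]=Qf$, which is $\mathcal B_{S\cap V}$-measurable. ∎

**Remark 5.1** The set $J$ constructed here is far too large for practical use. At least four colors are necessary, and we do not know the least number that suffices. Our rule also uses the coordinate axes to mark the pieces, and its restrictions to different windows need not agree. Thus we claim neither isotropy nor consistency for the colored field. Whether the isotropic tessellation of [4] has an isotropic Markov proper coloring with finitely many colors is left open.

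## Appendix

**Proof of Lemma 3.1.** Let $\theta=(p,\alpha,\beta)$ range over a small box, with $p$ near the center of $T$, $\alpha$ near $0$ and $\beta$ near $\pi/2$. Let $A_\theta$ be the linear map that takes the coordinate unit vectors to the unit vectors at angles $\alpha$ and $\beta$. For an interior colored node with horizontal and vertical edges, define its weight $w_\theta$ by applying $A_\theta$, moving the node to $p$ and evaluating $w$.

Fix a ring with $N'\le N$ segments. Perturb the two parameters of each supporting line by $\varepsilon\xi$, where $\xi$ lies in a small ball of $\mathbb R^{2N'}$. Then apply the map $x\mapsto p+\varepsilon A_\theta x$. For small $\varepsilon$ this gives a mosaic $\gamma(\theta,\xi,\varepsilon)$ in $T$ with the same combinatorial structure.

For fixed $\theta$ and $\varepsilon$, the map from $\xi$ to the tuple of lines is a local diffeomorphism. So $Z(\gamma(\theta,\xi,\varepsilon))=1$ for almost every $\xi$. By Fubini's theorem we can fix $\xi$ and a sequence $\varepsilon\downarrow0$ along which this holds for almost every $\theta$.

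Each interior node lies on two lines. Its position and their two directions form a function $\Phi_\varepsilon(\theta)$, which tends to the identity in $C^1$. For small $\varepsilon$ these maps are injective, with Jacobians bounded away from zero. By Lusin's theorem, $F\circ\Phi_\varepsilon\to F$ in measure for every finite measurable function $F$.

Thus, for each coloring, the weight of each interior node converges in measure to its weight under $w_\theta$. Since $Z$ is a finite sum of finite products, (2.2) holds for this ring with the weights $w_\theta$, for almost every $\theta$. That identity depends only on $n$ and the exponents $m_i,m_i'$, for which there are finitely many choices. One value of $\theta$ therefore serves for all the rings. ∎
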